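\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\dep}{\operatorname{dep}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\LOGSPACE}{\mathrm{L}}
\newcommand{\TwoSAT}{\mathrm{2SAT}}
\newcommand{\row}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Trichotomy for Disjunctions of Two Dependence Atoms}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and databases}
\keywords{Dependence logic, model checking, coherence, logarithmic space}

\begin{document}
\maketitle

\begin{abstract}
A disjunction of two dependence atoms says that a relation can be divided into
two parts, each obeying a prescribed functional dependency. Fr\"ohlich, Kolaitis,
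and Meier proved that model checking for a fixed formula of this kind is
$\NL$-complete, $\LOGSPACE$-complete, or first-order definable, according to how
the two atoms share variables, and that the first-order cases are exactly the
coherent ones. We give a short proof of this theorem that treats all arities at
once. One reduction covers every $\NL$-complete case, one graph construction
gives both $\LOGSPACE$-hardness and incoherence, and the logarithmic-space
algorithm does not need Reingold's theorem. We also determine all
coherence-levels. They are $3$, $4$, and $6$; the last value corrects the value
$4$ stated earlier for three formulas.
\end{abstract}

\section{Introduction}

Dependence logic, introduced by V\"a\"an\"anen~\cite{Vaananen}, adds the
functional dependencies of database theory to first-order logic. Its formulas
are evaluated on \emph{teams}, which can be pictured as tables with one column
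per variable. The atom $\dep(X,z)$ holds if rows that agree on the set $X$ of
variables also agree on $z$. A disjunction holds if the rows can be distributed
over the disjuncts so that each disjunct holds on its share.

Deciding whether such a distribution exists can be hard.
Kontinen~\cite{Kontinen} found a disjunction of three atoms with an
$\NP$-complete model checking problem. For two atoms, he showed that the problem
lies in $\NL$ and can be $\NL$-complete. He also introduced \emph{coherence}: a
formula is coherent if its failure on a team is always visible on a bounded
number of rows. Fr\"ohlich, Kolaitis, and Meier~\cite{FKM} then classified all
disjunctions of two atoms. Each of them has an $\NL$-complete, an
$\LOGSPACE$-complete, or a first-order definable model checking problem, and is
coherent precisely in the last case.

Their proof goes formula by formula. It rests on $\NL$-hardness results for four
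particular disjunctions and on separate arguments for the coherence or
incoherence of several formulas. Lemmas that raise and lower arities carry these
results to the general case. Membership in $\LOGSPACE$ is derived from
Reingold's theorem on undirected reachability~\cite{Reingold}.

\subparagraph*{Contributions.}
We prove the full classification (Theorem~\ref{thm:main} and
Table~\ref{tab:results}) by working directly with an arbitrary disjunction
$\dep(X,z)\lor\dep(Y,u)$, where $z\notin X$ and $u\notin Y$ as in~\cite{FKM}.
Three observations shorten the argument.
\begin{itemize}
\item If neither of $X$ and $Y$ contains the other, we build rows by giving one
value to each region of the Venn diagram of $X$ and $Y$. These rows behave in
the same way wherever $z$ and $u$ lie. Each lower bound is therefore proved
once, and no passage between arities is needed.
\item In the $\LOGSPACE$-complete case, it is enough to count the components of
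a graph that are trees. Walking around a tree then replaces Reingold's theorem.
\item If one of $X$ and $Y$ contains the other, the formula says that certain
sets of size at most two have a common element. This is a first-order condition,
and three sets witness its failure.
\end{itemize}

The last observation also leads to the exact coherence-levels, and to a
correction. In \cite[Sections~4 and~5]{FKM}, the formulas
$\dep(x)\lor\dep(y,z)$, $\dep(y)\lor\dep(x,y)$, and $\dep(x,z)\lor\dep(xy,u)$
are stated to have level~$4$. Their level is $6$ (Theorem~\ref{thm:levels}).
This does not affect the truth of the trichotomy.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Condition & Example & Coherence & Model checking\\
\midrule
$X=Y$, $z=u$ & $\dep(x,y)\lor\dep(x,y)$ & level $3$ & $\FO$\\
$X=Y$, $z\neq u$ & $\dep(x,y)\lor\dep(x,z)$ & level $4$ & $\FO$\\
$X\subsetneq Y$, $z\in Y$ & $\dep(x)\lor\dep(x,y)$ & level $4$ & $\FO$\\
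$X\subsetneq Y$, $z\notin Y$ & $\dep(y)\lor\dep(x,y)$ & level $6$ & $\FO$\\
\midrule
$X\setminus Y=\{u\}$, $Y\setminus X=\{z\}$ & $\dep(x,y)\lor\dep(y,x)$
  & incoherent & $\LOGSPACE$-complete\\
\midrule
otherwise & $\dep(x,z)\lor\dep(y,z)$ & incoherent & $\NL$-complete\\
\bottomrule
\end{tabular}
\caption{The formulas $\dep(X,z)\lor\dep(Y,u)$, up to exchanging the two atoms.}
\label{tab:results}
\end{table}

Several ingredients are borrowed, although we include their proofs. The
translation into $\TwoSAT$ and the use of one row per occurrence of a literal
are due to Kontinen~\cite{Kontinen}. From~\cite{FKM} we take the criterion of
Lemma~\ref{lem:pseudoforest}, the idea of joining two vertices of a forest by
two new paths, and the use of monotone clauses, which appears there for the
formula $\dep(wu,z)\lor\dep(z,u)$. The walk around a tree in logarithmic space
goes back to Cook and McKenzie~\cite{CM}. Johannsen~\cite{Johannsen} used the
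detection of tree components in a similar way, for satisfiability with two
occurrences per variable.

\section{Preliminaries}

Throughout the paper, we fix a formula
\[
  \varphi=\dep(X,z)\lor\dep(Y,u),
\]
where $X$ and $Y$ are finite, possibly empty, sets of variables with $z\notin X$
and $u\notin Y$. Apart from this, the atoms may share variables in any way. In
examples, we omit set braces and write $\dep(z)$ for $\dep(\emptyset,z)$. We
call $X$ and $Y$ \emph{incomparable} if neither contains the other.

A \emph{row} is an assignment $s$ of values to the variables in
$D=X\cup Y\cup\{z,u\}$, and a \emph{team} is a set of rows. Further variables
would play no role, since assignments that agree on $D$ can always be given to
the same disjunct. We write $s(X)$ for the tuple of values of $s$ on $X$.

\begin{definition}
A pair $\{s,t\}$ of rows is a \emph{$1$-clash} if $s(X)=t(X)$ and
$s(z)\neq t(z)$. It is a \emph{$2$-clash} if $s(Y)=t(Y)$ and $s(u)\neq t(u)$.
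A \emph{split} of a team $T$ is a partition of $T$ into two possibly empty parts
$T_1,T_2$ such that $T_i$ contains no $i$-clash, for $i=1,2$. We write
$T\models\varphi$ if $T$ has a split.
\end{definition}

This is the usual team semantics, because overlapping parts can be made disjoint
without creating clashes. If $T\models\varphi$, then every sub-team of $T$
satisfies $\varphi$ too.

\subparagraph*{Coherence.}
The formula $\varphi$ is \emph{$k$-coherent} if every team that falsifies it,
finite or not, has a sub-team of at most $k$ rows that falsifies it. The least
such $k$ is the \emph{coherence-level} of $\varphi$. If there is no such $k$,
then $\varphi$ is \emph{incoherent}. An \emph{obstruction} is a team that
falsifies $\varphi$ while all its proper sub-teams satisfy $\varphi$. An
obstruction with $m$ rows rules out $k$-coherence for all $k<m$.

\subparagraph*{Complexity.}
As in~\cite{FKM}, $\NL$-hardness refers to logarithmic-space reductions and
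$\LOGSPACE$-hardness to first-order reductions~\cite{Immerman}. We use three
classical facts.
\begin{description}
\item[(F1)] $\TwoSAT$ is $\NL$-complete~\cite[Chapter~16]{Papadimitriou}.
\item[(F2)] Given an undirected forest and two distinct vertices, it is
$\LOGSPACE$-hard to decide whether they lie in the same tree
(see~\cite{CM}).\footnote{The usual reduction is first-order. Give a
deterministic logarithmic-space machine a step counter, and let all accepting
configurations lead to one new vertex. The configuration graph is first-order
definable from the input~\cite[Chapter~3]{Immerman}. It is acyclic with
out-degree at most one, so it is a forest with one sink per tree. The machine
accepts exactly when the initial configuration is in the tree of the new vertex.}
\item[(F3)] Parity is not in $\mathrm{AC}^0$~\cite{FSS}. Hence no
$\LOGSPACE$-hard problem is first-order definable.
\end{description}

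\section{Model checking}

The problem $\MC(\varphi)$ asks whether a given finite team $T$ satisfies
$\varphi$. It is \emph{in $\FO$} if this is expressed by a first-order sentence
with a relation symbol for $T$.

\begin{proposition}[Kontinen~\cite{Kontinen}]\label{prop:inNL}
The problem $\MC(\varphi)$ is in $\NL$.
\end{proposition}
\begin{proof}
Take a proposition $p_s$, read as ``$s\in T_1$'', for each $s\in T$. Write down
$\lnot p_s\lor\lnot p_t$ for each $1$-clash $\{s,t\}$ and $p_s\lor p_t$ for each
$2$-clash $\{s,t\}$. This takes logarithmic space, and the satisfying assignments
are the splits of $T$. Now apply (F1).
\end{proof}

All hardness proofs use the following rows. For values $a$ and $b$, let
$\row{a}{b}$ be the row given by
\[
\begin{array}{lcccc}
\toprule
\text{variable in} & X\cap Y & X\setminus Y & Y\setminus X & D\setminus(X\cup Y)\\
\midrule
\text{value} & 0 & a & b & (a,b)\\
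\bottomrule
\end{array}
\]

\begin{lemma}\label{lem:rows}
Let $X$ and $Y$ be incomparable, and let $(a,b)\neq(a',b')$. Then the rows
$\row{a}{b}$ and $\row{a'}{b'}$ are distinct. They form a $1$-clash if and only
if $a=a'$, and a $2$-clash if and only if $b=b'$.
\end{lemma}
\begin{proof}
Since $X\setminus Y$ and $Y\setminus X$ are nonempty, the rows are distinct, and
they agree on $X$ exactly when $a=a'$. In that case $b\neq b'$. As $z\notin X$,
it falls under one of the last two columns, so the rows differ on $z$. The claim
about $2$-clashes is symmetric.
\end{proof}

\subsection{NL-Completeness}

Suppose that some variable of $X$ does not occur in the second atom. We can then
store the name of a clause in it without disturbing the $2$-clashes.

\begin{theorem}\label{thm:NLhard}
If $X$ and $Y$ are incomparable and $X\setminus Y$ contains a variable
$w\neq u$, then $\MC(\varphi)$ is $\NL$-hard.
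\end{theorem}
\begin{proof}
We reduce from $\TwoSAT$. We may assume that every clause has two distinct
literals, by replacing a clause $\ell$ with $\ell\lor r$ and $\ell\lor\lnot r$
for a new proposition $r$. We may also assume that these two literals have the
same sign. Indeed, take a new proposition $q_\ell$ for each literal $\ell$,
replace each clause $\ell\lor\ell'$ with $q_\ell\lor q_{\ell'}$, and add
$\lnot q_p\lor\lnot q_{\lnot p}$ for each old proposition $p$. The new formula
asks for a consistent set of literals that meets every old clause, so
satisfiability is unchanged.

Let $\theta$ be a formula of this form. The team $T$ has one row for each
occurrence of a literal. If the proposition $p$ occurs with sign $\varepsilon$ in
the clause $C$, this row is
\[
  \row{\varepsilon}{p}\quad\text{with the value of $w$ changed to $C$.}
\]
Clearly, $T$ is computable in logarithmic space. We determine its clashes.
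\begin{itemize}
\item A clause determines the sign of its literals, so two rows agree on $X$
exactly when they come from the same clause. They then differ on $z$, by
Lemma~\ref{lem:rows} and because $z\neq w$. Thus the $1$-clashes are the pairs of
rows from one clause.
\item The variable $w$ does not occur in the second atom. By
Lemma~\ref{lem:rows}, the $2$-clashes are therefore the pairs of rows with the
same proposition and opposite signs.
\end{itemize}
Consequently, $(T\setminus T_2,T_2)$ is a split if and only if $T_2$ picks at
least one literal from each clause and never picks two complementary literals.
Such a set $T_2$ exists if and only if $\theta$ is satisfiable.
\end{proof}

\subsection{L-Completeness}

Let $G$ be a finite simple bipartite graph, with a left and a right side. We say
that $G$ \emph{represents} a team $T$ if the rows of $T$ correspond bijectively
to the edges of $G$, with $1$-clashes corresponding to pairs of edges with the
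same left end, and $2$-clashes to pairs of edges with the same right end. A graph
is a \emph{pseudoforest} if none of its connected components has more edges than
vertices.

\begin{lemma}[{cf.~\cite[Lemma~14]{FKM}}]\label{lem:pseudoforest}
If $G$ represents $T$, then $T\models\varphi$ if and only if $G$ is a
pseudoforest.
\end{lemma}
\begin{proof}
A partition of $T$ amounts to a map that sends each edge to one of its ends: the
left end for $T_1$ and the right end for $T_2$. The partition is a split exactly
when this map is injective. If an injective map exists, then $G$ is a
pseudoforest. Conversely, each component of a pseudoforest consists of a spanning
tree and at most one extra edge. Root the tree, choosing an end of the extra edge
if there is one. Send the extra edge to the root, and each tree edge to its end
farther from the root. This map is injective.
\end{proof}

\begin{theorem}\label{thm:inL}
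If $X\setminus Y=\{u\}$ and $Y\setminus X=\{z\}$, then $\MC(\varphi)$ is in
$\LOGSPACE$.
\end{theorem}
\begin{proof}
Given $T$, let $G=(V,E)$ consist of one edge for each $s\in T$, joining the left
vertex $s(X)$ to the right vertex $s(Y)$. This graph has no isolated vertices and
is computable in logarithmic space. Here $D=X\cup\{z\}=Y\cup\{u\}=X\cup Y$. So
distinct rows give distinct edges, distinct rows that agree on $X$ differ on $z$,
and distinct rows that agree on $Y$ differ on $u$. Thus $G$ represents $T$, and
by Lemma~\ref{lem:pseudoforest} we must test whether $G$ is a pseudoforest.

A component contributes $1$ to $|V|-|E|$ if it is a tree, and at most $0$
otherwise. Hence
\[
  G\text{ is a pseudoforest}\iff
  G\text{ has exactly }|V|-|E|\text{ components that are trees}.
\]
It remains to count these components. Order $V$. A \emph{dart} is an ordered pair
of adjacent vertices. Put $\pi(a,b)=(b,c)$, where $c$ follows $a$ in the cyclic
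order of the neighbours of $b$. Then $\pi$ is a permutation of the darts, and
each of its orbits is a closed walk. For $v\in V$, take the orbit of the dart
from $v$ to its least neighbour, and let $K_v$ be the set of vertices it visits.

We claim that \emph{the component of $v$ is a tree if and only if fewer than
$|K_v|$ edges have an end in $K_v$, and that $K_v$ is then its vertex set}.
The walk connects $K_v$, so $G$ contains a tree with vertex set $K_v$ and
$|K_v|-1$ edges. If no other edge has an end in $K_v$, this tree is the component
of $v$. Conversely, let the component be a tree. A closed walk in a tree that
uses $(a,b)$ also uses $(b,a)$. So together with $(a,b)$, the orbit contains
$\pi(b,a)$, which is the next dart leaving $a$. It thus contains all darts
leaving any vertex of $K_v$. Hence $K_v$ is the vertex set of the component, and
$|K_v|-1$ edges have an end in it. This proves the claim.

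To test whether $a\in K_v$, follow $\pi$ until the first dart recurs, storing
only the first and the current dart. With a constant number of further counters,
we can count the vertices $v$ such that $v=\min K_v$ and fewer than $|K_v|$ edges
have an end in $K_v$. By the claim, this is the number of components that are
trees.
\end{proof}

\begin{theorem}\label{thm:Lhard}
If $X$ and $Y$ are incomparable, then $\MC(\varphi)$ is $\LOGSPACE$-hard under
first-order reductions, and $\varphi$ is incoherent.
\end{theorem}
\begin{proof}
Let $F$ be a forest with distinct vertices $p$ and $q$. Add two new parallel
edges between $p$ and $q$, and call the resulting multigraph $H$. Put
\[
  T=\{\,\row{e}{v}\mid e\text{ is an edge of $H$ and $v$ is an end of }e\,\}.
\]
By Lemma~\ref{lem:rows}, $T$ is represented by the graph $G$ obtained from $H$ by
subdividing every edge once. Consider the number of edges minus the number of
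vertices of a component, which subdivision does not change. For the component of
$p$ and $q$, it is $-1+2=1$ if $p$ and $q$ lie in the same tree of $F$, and
$-2+2=0$ otherwise. All other components are trees. By
Lemma~\ref{lem:pseudoforest}, $T\models\varphi$ if and only if $p$ and $q$ lie in
different trees of $F$. When values are coded by tuples of vertices of a fixed
length, the definition of $T$ is first-order. Hardness follows from (F2), since
$\LOGSPACE$ is closed under complement.

Now let $F$ be a path from $p$ to $q$ with $n\geq1$ edges. Then $G$ consists of
three internally disjoint paths from $p$ to $q$, and has $2n+4$ edges and $2n+3$
vertices. After deleting any edge, it is still connected, and so is a
pseudoforest. Thus $T$ is an obstruction with $2n+4$ rows. Since $n$ is
arbitrary, $\varphi$ is incoherent.
\end{proof}

\section{Coherence}

In this section, $X\subseteq Y$. A \emph{block} of a team is an equivalence class
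of its rows under agreement on $X$. Every clash of either kind lies inside one
block. The \emph{label} of a $2$-clash $\{s,t\}$ is the set $\{s(z),t(z)\}$. A
block is \emph{good} if some value belongs to the labels of all its $2$-clashes,
and \emph{bad} otherwise. In particular, a block without $2$-clashes is good.

\begin{theorem}\label{thm:nested}
Let $X\subseteq Y$. A team satisfies $\varphi$ if and only if all its blocks are
good. Consequently, $\MC(\varphi)$ is in $\FO$ and $\varphi$ is $6$-coherent.
\end{theorem}
\begin{proof}
In a split, the rows of a block that belong to $T_1$ share one value of $z$, and
every $2$-clash has a row in $T_1$. So each block is good. Conversely, let all
blocks be good. In each block, choose a value common to all labels, and put the
rows with this value of $z$ into $T_1$. Then $T_1$ contains no $1$-clash and
meets every $2$-clash, so $(T_1,T\setminus T_1)$ is a split.

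The condition that all blocks are good is the first-order sentence
\begin{multline*}
  \forall r\in T\ \exists r'\in T\ \forall s,t\in T\colon\\
  \bigl(s(X)=r(X)\land s(Y)=t(Y)\land s(u)\neq t(u)\bigr)
  \rightarrow r'(z)\in\{s(z),t(z)\}.
\end{multline*}

Finally, consider a bad block. Take one of its $2$-clashes, with label $\{c,d\}$,
where possibly $c=d$. The block also has a $2$-clash whose label omits $c$, and
one whose label omits $d$. These three labels have no common element, so the at
most six rows involved already falsify $\varphi$.
\end{proof}

This is all that the trichotomy requires. Labels also give the exact levels.

\begin{theorem}\label{thm:levels}
Let $X\subseteq Y$. The coherence-level of $\varphi$ is
\begin{enumerate}[(1.)]
\item $3$, if $X=Y$ and $z=u$;
\item $4$, if $X=Y$ and $z\neq u$, or if $z\in Y$;
\item $6$, if $X\neq Y$ and $z\notin Y$.
\end{enumerate}
\end{theorem}
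\begin{proof}
Note that $z,u\notin X$. In the examples below, unmentioned variables have
value~$0$, so that each example is a single block.

(1.) A team falsifies $\varphi$ exactly when some block contains three rows with
distinct values of $z$. Three such rows form an obstruction.

(2.) Here $z\neq u$. Take the four rows in which $(z,u)$ ranges over $\{0,1\}^2$.
Both $\{0\}$ and $\{1\}$ occur as labels, so this team falsifies $\varphi$. Any
three of its rows can be split, by putting two with the same value of $z$ into
$T_1$. So it is an obstruction.

For the upper bound, consider a bad block. If all its labels are singletons, as
is always the case when $z\in Y$, then two labels are disjoint, and the four rows
involved falsify $\varphi$. Otherwise $X=Y$, and some $2$-clash $\{s,t\}$ of the
block is also a $1$-clash, so a split must separate $s$ from $t$. Take a
$2$-clash of the block whose label omits $s(z)$. One of its rows, say $s'$,
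differs from $t$ on $u$. Then $\{s,s'\}$ is a $1$-clash and $\{t,s'\}$ is a
$2$-clash, so $s'$ fits in neither part when $s\in T_1$ and $t\in T_2$. In the
same way, some row $t'$ fits in neither part when $t\in T_1$ and $s\in T_2$.
Hence $\{s,t,s',t'\}$ falsifies $\varphi$.

(3.) The upper bound is Theorem~\ref{thm:nested}. Pick $y\in Y\setminus X$; it
differs from $z$ and $u$, which are outside $Y$. For all $i\neq j$ in
$\{1,2,3\}$, take the row with value $i$ on $y$ and value $j$ on $z$ and $u$.
The $2$-clashes among these six rows are the three disjoint pairs with equal $i$.
Their labels $\{2,3\}$, $\{1,3\}$, $\{1,2\}$ have no common element. Deleting any
row leaves only two of these labels, and any two intersect. So the six rows form
an obstruction.
\end{proof}

\section{The classification for arbitrary arities}

We can now assemble the theorem of Fr\"ohlich, Kolaitis, and Meier.

\begin{theorem}[\cite{FKM}]\label{thm:main}
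Let $\varphi=\dep(X,z)\lor\dep(Y,u)$, where $z\notin X$ and $u\notin Y$.
\begin{enumerate}[(1.)]
\item If $X\subseteq Y$ or $Y\subseteq X$, then $\MC(\varphi)$ is in $\FO$.
\item If $X\setminus Y=\{u\}$ and $Y\setminus X=\{z\}$, then $\MC(\varphi)$ is
$\LOGSPACE$-complete under first-order reductions.
\item Otherwise, $\MC(\varphi)$ is $\NL$-complete under logarithmic-space
reductions.
\end{enumerate}
Moreover, $\varphi$ is coherent if and only if $\MC(\varphi)$ is in $\FO$, and
this happens exactly in case~(1.).
\end{theorem}
\begin{proof}
We are free to exchange the two atoms. In case (1.), Theorem~\ref{thm:nested}
gives both membership in $\FO$ and coherence. In the other two cases, $X$ and $Y$
are incomparable. By Theorem~\ref{thm:Lhard}, $\varphi$ is then incoherent and
$\MC(\varphi)$ is $\LOGSPACE$-hard, hence not in $\FO$ by (F3).
Theorem~\ref{thm:inL} completes case (2.). In case (3.), the sets $X\setminus Y$
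and $Y\setminus X$ are nonempty, so the first contains a variable other than $u$
or the second contains a variable other than $z$. After exchanging the atoms if
necessary, Theorem~\ref{thm:NLhard} and Proposition~\ref{prop:inNL} apply.
\end{proof}

The classification for unary atoms is the case $|X|=|Y|=1$. For instance,
Theorem~\ref{thm:NLhard} with $w=x$ covers each of $\dep(x,y)\lor\dep(z,u)$,
$\dep(x,z)\lor\dep(y,z)$, and $\dep(x,y)\lor\dep(y,z)$.

\section{Outlook}

The proof suggests two questions about longer disjunctions.
\begin{enumerate}
\item The rows $\row{a}{b}$ are defined from the Venn diagram of the left-hand
sides alone. Can rows of this kind be used to classify model checking for
disjunctions of three or more atoms?
\item Barlag et al.~\cite{Barlag} showed that a quantifier-free formula of
dependence logic is coherent if and only if it has a first-order rewriting valid
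on all structures, finite or infinite. How large can the level of a coherent
disjunction of $k$ dependence atoms be? For $k=2$, the answer is $6$, by
Theorems~\ref{thm:levels} and~\ref{thm:main}.
\end{enumerate}

\end{document}
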